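# EXIT TIMES OF THE GRADIENT PROJECTION METHOD FOR BANG-BANG CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In semilinear elliptic control problems without control cost, a stationary control whose adjoint state satisfies the usual structural assumption is a strict local minimum in $L^\infty(\Omega)$, even if it is a saddle point in $L^1(\Omega)$. We study how long such a control holds the gradient projection method when the step sizes lie between two positive constants. From any starting point at small $L^\infty$-distance $\delta$, the iterates stay within distance $O(\delta)$ for at least $\exp(c/\delta)$ steps. For regular data, a regular switching set, and perturbations with a fixed Hölder profile, they leave a sufficiently small fixed $L^\infty$-ball after $\exp((\tau^*+o(1))/\delta)$ steps. Here, $\tau^*\in(0,\infty]$ is the lifespan of a quadratic evolution equation on the switching set. It is finite for some profile if and only if the second derivative is negative on some measure in the critical cone. Under a pointwise concavity condition, the same law gives the time at which one-sided perturbations of a strict saddle point escape for good in $L^1(\Omega)$.

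**Key words.** bang-bang control, gradient projection method, saddle points, critical cone, exit time

**AMS subject classifications.** 49M05, 49K20, 49K30, 35J61

## 1. Introduction

This paper concerns the behavior of the gradient projection method near stationary points of the problem

$$
\text{(P)}\qquad \text{Minimize } J(u):=\int_\Omega L(x,y_u(x))\,\mathrm dx\quad\text{over }\ \mathcal U_{\rm ad}:=\{u\in L^\infty(\Omega):\alpha\le u\le\beta\},
$$

where $y_u$ solves

$$
Ay+a(\cdot,y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma. \tag{1.1}
$$

Let $\bar u$ be a stationary control whose adjoint state $\bar\varphi$ satisfies the structural assumption

$$
|\{x\in\Omega:|\bar\varphi(x)|\le\varepsilon\}|\le K\varepsilon\qquad\forall\varepsilon>0. \tag{1.2}
$$

Casas, Wachsmuth, and Wachsmuth [2] proved two results about such controls. First, $\bar u$ is always a strict local minimum in $L^\infty(\Omega)$ [2, Theorem 2.5]. Second, it is a local minimum in $L^1(\Omega)$ if $J''(\bar u)$ is not too negative on a cone $\mathcal T_{\bar u}$ of measures carried by $Z:=\{x\in\Omega:\bar\varphi(x)=0\}$ [2, Corollary 2.15]. The first result also applies to saddle points. This raises the question of whether an optimization method can feel this kind of minimality. We answer it for the iteration

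$$
u_{k+1}=\operatorname{Proj}_{[\alpha,\beta]}\big(u_k-s_k\varphi_{u_k}\big), \tag{1.3}
$$

where $\varphi_u$ is the adjoint state associated with $u$.

In finite dimensions, isolated local minima capture descent methods [1]. Without constraints, strict saddle points are almost always avoided [8], and a perturbation of size $\delta$ in an unstable direction becomes visible after $O(\log(1/\delta))$ steps. Slower behavior is known along chains of saddle points, where the time is exponential in the dimension [4], and constraints can make a saddle point attractive [11]. In optimal control, the convergence of (1.3) has been studied under growth or coercivity conditions [5, 14] and for convex bang-bang problems [12]. For (P), the no-gap condition of [3] detects saddle points, and Newton and fixed-point iterations are analyzed in [15]. We are not aware of any estimate of the time that (1.3) spends near a bang-bang saddle point.

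We find that this time is exponentially long. In the following summary, the step sizes lie between two positive constants.

Under (1.2) alone, Theorem 2.1 shows that iterates starting at small $L^\infty$-distance $\delta$ from $\bar u$ approach $\bar u$ in $L^1(\Omega)$ at the rate $\delta^2/k$ during $\exp(c/\delta)$ steps. The stationarity gap becomes exponentially small in the process, whether or not $\bar u$ is optimal in $L^1(\Omega)$.

Our main result, Theorem 3.4, describes how this phase ends. It requires regular data, constant bounds, $\nabla\bar\varphi\ne0$ on the zero set of $\bar\varphi$, and an initial perturbation of amplitude $\delta$ with a fixed Hölder profile. The error concentrates in two thin layers, one on each side of $Z$. In the slow time $\tau=\delta\log k$, their heights $\delta w^\pm\ge0$ obey

$$
\partial_\tau w^\pm(x)=\mp J''(\bar u)(\delta_x,\mu),\qquad \mu=\frac{(w^+)^2-(w^-)^2}{2|\nabla\bar\varphi|}\,\mathcal H^{n-1}|_Z\in\mathcal T_{\bar u}, \tag{1.4}
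$$

with reflection at zero. Let $\tau^*$ be the lifespan of this equation, and let $k_\delta$ be the first index at which the iterates leave a sufficiently small fixed $L^\infty$-ball. Then

$$
\lim_{\delta\searrow0}\ \delta\log k_\delta=\tau^*. \tag{1.5}
$$

The lifespan is finite for some profile exactly if $J''(\bar u)$ takes a negative value on $\mathcal T_{\bar u}$; see Corollary 3.6. Hence, any negative curvature on this cone makes $\bar u$ unstable in $L^\infty(\Omega)$, including the small amount that the sufficient condition of [2] tolerates.

In section 4 we impose a pointwise concavity condition and consider strict saddle points. For one-sided perturbations, (1.5) is then also the time of the final escape in $L^1(\Omega)$, and we obtain the exact constant for the fastest escape from the whole $\delta$-ball.

The proofs use the reflection formulas of Lindley [10] and Skorokhod [13] and the concavity method of Levine [9]. In form, (1.5) resembles the lifespan asymptotics for small nonlinear waves [7], but no result of that theory is used.

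## 2. Trapping under the structural assumption

### 2.1. Preliminary results

We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$ and $r_+:=\max\{r,0\}$. The subscript $y$ denotes partial derivatives. The following assumptions are those of [2].

**(A1)** $\Omega\subset\mathbb R^n$, $n\le3$, is a bounded domain with Lipschitz boundary $\Gamma$. The operator $Ay=-\sum_{i,j}\partial_j(a_{ij}\partial_iy)$ is uniformly elliptic with $a_{ij}\in L^\infty(\Omega)$. The bounds satisfy $\alpha,\beta\in L^\infty(\Omega)$, $\alpha\le\beta$, and $\alpha\not\equiv\beta$.

**(A2)** The Carathéodory functions $a$ and $L$ are of class $C^2$ in $y$. We have $a_y\ge0$, $L(\cdot,0)\in L^1(\Omega)$, and $a(\cdot,0),L_y(\cdot,0)\in L^{\bar p}(\Omega)$ for some $\bar p>n/2$. For $y$ in bounded sets and uniformly in $x$, the functions $a_y,a_{yy},L_{yy}$ are bounded, and $a_{yy},L_{yy}$ are uniformly continuous in $y$.

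By [2, Theorems 2.1 and 2.2], the states of admissible controls are bounded in $C(\bar\Omega)$, and $J$ is of class $C^2$ on $L^\infty(\Omega)$ with

$$
J'(u)v=\int_\Omega\varphi_uv\,\mathrm dx,\qquad J''(u)(v_1,v_2)=\int_\Omega F_u\,z_{v_1}z_{v_2}\,\mathrm dx. \tag{2.1}
$$

Here, $F_u:=L_{yy}(\cdot,y_u)-a_{yy}(\cdot,y_u)\varphi_u$, and $\varphi_u$ and $z_v$ solve

$$
A^*\varphi+a_y(\cdot,y_u)\varphi=L_y(\cdot,y_u),\qquad Az+a_y(\cdot,y_u)z=v
$$

with homogeneous Dirichlet conditions.

**(A3)** The control $\bar u\in\mathcal U_{\rm ad}$ satisfies $J'(\bar u)(u-\bar u)\ge0$ for all $u\in\mathcal U_{\rm ad}$, and $\bar\varphi:=\varphi_{\bar u}$ satisfies (1.2).

Thus, $\bar u=\alpha$ on $\{\bar\varphi>0\}$ and $\bar u=\beta$ on $\{\bar\varphi<0\}$. We set $\bar y:=y_{\bar u}$. By [2, Lemma 2.6], there is $C_0>0$ with

$$
\|\varphi_u-\bar\varphi\|_\infty\le C_0\|u-\bar u\|_1\qquad\forall u\in\mathcal U_{\rm ad}. \tag{2.2}
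$$

### 2.2. Discussion of the iteration

The $L^\infty$-minimality of $\bar u$ does not confine a descent method. Indeed, $J$ has no barrier on small $L^\infty$-spheres around $\bar u$, since these contain controls that are arbitrarily close to $\bar u$ in $L^1(\Omega)$. We therefore work with the pointwise form of (1.3).

Let $u_0\in\mathcal U_{\rm ad}$ and $s_k>0$. We set $m_k:=|u_k-\bar u|$ and $\psi_k:=\varphi_{u_k}-\bar\varphi$. Then, (1.3) reads

$$
m_{k+1}=\min\big\{\beta-\alpha,\ (m_k-s_k|\bar\varphi|\mp s_k\psi_k)_+\big\}\quad\text{on }\{\pm\bar\varphi>0\}. \tag{2.3}
$$

We measure time by

$$
t_k:=\sum_{i=0}^{k-1}s_i,\qquad h_k:=\frac{s_k}{t_k}\quad(k\ge1),\qquad \ell_k:=\sum_{i=1}^{k-1}h_i.
$$

We always have $\ell_k\ge\log(t_k/s_0)$ for $k\ge1$. The steps are called *bounded* if $0<s_{\min}\le s_k\le s_{\max}$ for all $k$. In this case, $t_k$ is comparable to $k$ and

$$
\ell_k=\log k+O(1). \tag{2.4}
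$$

For the doubling rule $s_k=2^k$, we have $\ell_k=k+O(1)$. As a measure of stationarity we use

$$
\operatorname{gap}(u):=\max_{v\in\mathcal U_{\rm ad}}J'(u)(u-v).
$$

### 2.3. A lower bound for the exit time

The next theorem needs no second-order condition.

**Theorem 2.1.** *Assume (A1)–(A3) and fix $s_0>0$. There are $c,C,\delta_0>0$ with the following property. If $\|u_0-\bar u\|_\infty\le\delta\le\delta_0$, then, for arbitrary positive steps $s_1,s_2,\dots$ and all $k\ge1$ with $\ell_k\le c/\delta$,*

$$
\|u_k-\bar u\|_\infty\le C\delta,\qquad \|u_k-\bar u\|_1\le\frac{C\delta^2}{t_k},\qquad \operatorname{gap}(u_k)\le\frac{C\delta^3}{t_k^2}.
$$

For bounded steps, these estimates hold during $\exp(c'/\delta)$ iterations with some $c'>0$. Hence, for small $\delta$, a stopping test with any fixed tolerance is met before the method leaves the neighborhood of $\bar u$.

The proof rests on a pointwise barrier.

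**Lemma 2.2.** *Assume (A1)–(A3). Let $M_0\ge\|m_0\|_\infty$ and $M_{j+1}\ge M_j+s_j\|\psi_j\|_\infty$ for all $j$. If $k\ge1$ and $M_k\le2/(C_0K)$, then*

$$
m_k\le(M_k-t_k|\bar\varphi|)_+,\qquad \|m_k\|_1\le\frac{KM_k^2}{2t_k},\qquad \|\psi_k\|_\infty\le\frac{C_0KM_k^2}{2t_k}\le\frac{M_k}{t_k}. \tag{2.5}
$$

*Proof.* By (1.2), we have

$$
\int_\Omega(M-t|\bar\varphi|)_+\,\mathrm dx=\int_0^M|\{|\bar\varphi|<r/t\}|\,\mathrm dr\le\frac{KM^2}{2t}. \tag{2.6}
$$

Together with (2.2), this shows that the first estimate in (2.5) implies the others. The first estimate holds at the index $0$. Suppose that it holds at $j<k$. Where $t_j|\bar\varphi|\le M_j$, it follows at $j+1$ directly from (2.3). At the remaining points we have $j\ge1$, $m_j=0$, and $|\bar\varphi|>M_j/t_j\ge\|\psi_j\|_\infty$. Hence, $m_{j+1}=0$ there. ∎

*Proof of Theorem 2.1.* Take $M_0=\delta$ and $M_{k+1}=M_k+s_k\|\psi_k\|_\infty$. By (2.2), $M_1\le C_1\delta$ with $C_1:=1+s_0C_0|\Omega|$. We set $\delta_0:=1/(C_0KC_1)$ and $c:=\delta_0/2$. If $\ell_k\le c/\delta$ and $M_j\le2C_1\delta$ for all $j<k$, then (2.5) gives

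$$
M_k\le C_1\delta+2C_0KC_1^2\delta^2\ell_k\le2C_1\delta.
$$

By induction and (2.5), the first two estimates follow.

To estimate the gap, we split $\Omega$. Where $\varphi_{u_k}$ and $\bar\varphi$ have the same sign, the integrand of the gap is $|\varphi_{u_k}|m_k\le2M_km_k/t_k$. Elsewhere, both $|\bar\varphi|$ and $|\varphi_{u_k}|$ are at most $\|\psi_k\|_\infty$. Consequently,

$$
\operatorname{gap}(u_k)\le KM_k^3/t_k^2+K\|\beta-\alpha\|_\infty\|\psi_k\|_\infty^2\le C\delta^3/t_k^2.\qquad∎
$$

## 3. The exit time for regular switching sets

### 3.1. The second derivative on measures

From now on, we also assume the following.

**(A4)** $\Gamma$ is of class $C^{1,1}$, the $a_{ij}$ are Lipschitz continuous, and $\bar p>n$. The functions $a_{yy},L_{yy}$ are Lipschitz continuous in $y$ on bounded sets, uniformly in $x$. The bounds are constants with $D:=\beta-\alpha>0$. Finally, $Z\ne\emptyset$, and $\nabla\bar\varphi\neq0$ at every zero of $\bar\varphi$ in $\bar\Omega$.

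By elliptic regularity [6, Theorem 9.15], we have $\bar\varphi\in C^{1,\gamma}(\bar\Omega)$ for some $\gamma\in(0,1/2]$, which we fix. We write $C^\gamma$ for $C^{0,\gamma}(\bar\Omega)$. The set $Z$ is a compact $C^{1,\gamma}$-hypersurface in $\Omega$, and $|\bar\varphi|\ge c\operatorname{dist}(\cdot,Z\cup\Gamma)$. Since $\bar\varphi$ changes sign at each point of $Z$, the sign conditions in the critical cone of [2] are void. Thus, $\mathcal T_{\bar u}$ is the space $\mathcal M(Z)$ of all finite signed Borel measures on $Z$. We put

$$
\sigma:=|\nabla\bar\varphi|^{-1}\mathcal H^{n-1}|_Z.
$$

Let $S:L^2(\Omega)\to H^2(\Omega)\cap H^1_0(\Omega)\subset C^\gamma$ be the inverse of $A^*+a_y(\cdot,\bar y)$. Define $G(x)\in L^2(\Omega)$ by $(G(x),f)_{L^2}=(Sf)(x)$. Then, $G:\bar\Omega\to L^2(\Omega)$ is $\gamma$-Hölder continuous and vanishes on $\Gamma$. The linearized state of a measure $\mu$ is $z_\mu=\int G\,\mathrm d\mu$. We define

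$$
H\mu:=S(F_{\bar u}z_\mu)=\int H(\cdot,x')\,\mathrm d\mu(x'),\qquad H(x,x'):=\int_\Omega F_{\bar u}\,G(x)G(x').
$$

The kernel $H(x,x')=J''(\bar u)(\delta_x,\delta_{x'})$ is symmetric and continuous. Moreover, $J''(\bar u)\mu^2=\int H\mu\,\mathrm d\mu$ and $\|H\mu\|_{C^\gamma}\le C\|\mu\|_{\mathcal M}$. For functions $g$ on $Z$, we set $Bg:=H(g\sigma)|_Z$.

**Lemma 3.1.** *Under (A1)–(A4), we have for all $u\in\mathcal U_{\rm ad}$*

$$
\|\varphi_u-\bar\varphi-H(u-\bar u)\|_{C^\gamma}\le C\|u-\bar u\|_1^{3/2}.
$$

*Proof.* Set $v:=u-\bar u$, $\hat y:=y_u-\bar y$, and $\psi:=\varphi_u-\bar\varphi$. The function $\hat y$ solves a linear equation with right-hand side $v$ and a bounded, nonnegative zeroth-order coefficient. Hence, $\|\hat y\|_\infty\le C\|v\|_2\le C\|v\|_1^{1/2}$ and, by duality, $\|\hat y\|_2\le C\|v\|_1$. This gives $\|\hat y^2\|_2\le C\|v\|_1^{3/2}$.

The difference $\hat y-z_v$ solves the linearized equation with a right-hand side bounded by $C\hat y^2$. Thus, $\|\hat y-z_v\|_2\le C\|v\|_1^{3/2}$. Finally, subtracting the adjoint equations yields

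$$
(A^*+a_y(\cdot,\bar y))\psi=F_{\bar u}\hat y+O(\hat y^2+|\hat y||\psi|).
$$

By (2.2), the right-hand side differs from $F_{\bar u}z_v$ by at most $C\|v\|_1^{3/2}$ in $L^2(\Omega)$. It remains to apply $S$. ∎

The next lemma computes the mass of a thin layer along $Z$.

**Lemma 3.2.** *Assume (A1)–(A4). Let $\Theta$ be a $\gamma$-Hölder function on $\bar\Omega$ that takes values in a Hilbert space and vanishes on $\Gamma$. For $b\ge0$ with $\|b\|_{C^\gamma}\le M$ and for $t>0$, we have*

$$
\Big\|t\int_{\{\pm\bar\varphi>0\}}\Theta\,(b-t|\bar\varphi|)_+\,\mathrm dx-\frac12\int_Z\Theta\,b^2\,\mathrm d\sigma\Big\|\le C\|\Theta\|_{C^\gamma}M^2\Big(\frac Mt\Big)^\gamma.
$$

*Proof.* By (2.6), both terms are bounded by $C\|\Theta\|_\infty M^2$. So we may assume that $M/t$ is small. The first integrand is supported within distance $CM/t$ of $Z\cup\Gamma$. Near $\Gamma$ we have $\|\Theta(x)\|\le C\|\Theta\|_{C^\gamma}(M/t)^\gamma$, and (2.6) bounds this contribution.

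Near $Z$ we use a smooth partition of unity and finitely many $C^{1,\gamma}$-charts $(x',r)$ with $r=\bar\varphi$. In each chart, $\mathrm dx=j(x',r)\,\mathrm dx'\mathrm dr$ with a $\gamma$-Hölder function $j$, and $j(x',0)\,\mathrm dx'=\mathrm d\sigma$. We replace $\Theta$, $b$, $j$, and the cutoff functions by their values at $r=0$. This changes the integrand by at most $C\|\Theta\|_{C^\gamma}M(M/t)^\gamma$, and only for $|r|\le M/t$. Since $t\int_0^\infty(b-tr)_+\,\mathrm dr=b^2/2$, the claim follows. ∎

### 3.2. An evolution equation on the switching set

For a pair $w=(w^+,w^-)$ of nonnegative functions in $C(Z)$, we put $g(w):=\frac12((w^+)^2-(w^-)^2)$. For a continuous path $Y:[0,T]\to C(Z)$ with $Y(0)\ge0$, the reflected path is defined pointwise on $Z$ by

$$
(\mathcal RY)(\tau):=Y(\tau)+\max_{0\le\tau'\le\tau}(-Y(\tau'))_+.
$$

The map $\mathcal R$ is causal and Lipschitz continuous with constant $2$ in the supremum norm. The precise form of (1.4) is

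$$
w^\pm=\mathcal R\Big(w^\pm(0)\mp\int_0^{\,\cdot}Bg(w(\tau))\,\mathrm d\tau\Big). \tag{3.1}
$$

By the contraction principle, (3.1) has a unique maximal solution on an interval $[0,\tau^*)$ with $\tau^*>0$. It is locally Lipschitz continuous in $\tau$, and it is unbounded if $\tau^*<\infty$.

With $g=g(w)$, we introduce

$$
N(w):=\frac16\int_Z\big((w^+)^3+(w^-)^3\big)\,\mathrm d\sigma,\qquad X(w):=-J''(\bar u)(g\sigma)^2=-\int_Zg\,Bg\,\mathrm d\sigma,
$$

$$
W(w):=\int_Z(w^++w^-)(Bg)^2\,\mathrm d\sigma,\qquad \nu(w):=N(w)^{1/3}.
$$

Hölder's inequality gives $\|H(g\sigma)\|_{C^\gamma}\le C\nu^2$ and $|X|\le C\nu^4$. Moreover,

$$
4g^2=(w^++w^-)^2(w^+-w^-)^2\le(w^++w^-)\big((w^+)^3+(w^-)^3\big).
$$

Hence, the Cauchy–Schwarz inequality yields

$$
X^2\le\tfrac32NW. \tag{3.2}
$$

**Proposition 3.3.** *Assume (A1)–(A4). The lifespan $\tau^*$ of a solution of (3.1) is finite if and only if $X(w(\tau_0))>0$ for some $\tau_0\in[0,\tau^*)$. In this case,*

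$$
\tau^*\le\tau_0+\frac{3N(w(\tau_0))}{X(w(\tau_0))},\qquad \lim_{\tau\nearrow\tau^*}N(w(\tau))=\infty.
$$

*Proof.* For fixed $x$, the function $w^\pm(\cdot,x)$ has the derivative $\mp Bg(x)$ wherever it is positive. Its square and its cube have the derivative zero wherever it vanishes. Therefore, $\partial_\tau g=-(w^++w^-)Bg$, and

$$
N'=X,\qquad X'=2W\ge0.
$$

Let $X(w(\tau_0))>0$. For $\tau\ge\tau_0$, (3.2) gives

$$
(N^{-1/3})''=\tfrac13N^{-7/3}\big(\tfrac43X^2-2NW\big)\le0.
$$

Thus, the positive function $N^{-1/3}$ lies below its tangent at $\tau_0$. This proves the bound for $\tau^*$.

Conversely, let $\tau^*<\infty$. From (3.1) we obtain $\|w(\tau)\|_\infty\le\|w(0)\|_\infty+C\int_0^\tau\nu^2$. Hence, $N$ is unbounded and $X=N'$ is positive somewhere. Since $X$ is nondecreasing, $N$ tends to infinity. ∎

### 3.3. Asymptotics of the exit time

A *profile* is a pair $f=(f^+,f^-)$ of nonnegative functions in $C^\gamma$. We define $v_f:=\pm f^\pm$ on $\{\pm\bar\varphi>0\}$ and start the iteration at

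$$
u_0=\bar u+\delta v_f.
$$

This control is admissible for small $\delta$. Concerning the steps, we fix $s_0,\Lambda>0$ and require

$$
0<s_k\le\Lambda t_k\quad(k\ge1),\qquad \sum_ks_k=\infty. \tag{3.3}
$$

This covers bounded steps and the doubling rule. The steps $s_1,s_2,\dots$ may depend on $\delta$, for instance through a line search. Constants may depend on the data and on $f$, $s_0$, and $\Lambda$, but not on $\delta$, $k$, or these steps.

Let $w$ be the solution of (3.1) with

$$
w^\pm(0)=(f^\pm\mp s_0Hv_f)_+\big|_Z, \tag{3.4}
$$

and let $\tau^*=\tau^*(f)$ be its lifespan. The term $s_0Hv_f$ accounts for the first step, which removes the perturbation away from the zero set of $\bar\varphi$. We define

$$
k_\delta(\varepsilon):=\inf\{k:\|u_k-\bar u\|_\infty>\varepsilon\},
$$

with the conventions $\inf\emptyset=\infty$ and $\ell_\infty=\infty$.

**Theorem 3.4.** *Assume (A1)–(A4) and (3.3), and let $f$ be a profile.*

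*(1) For each $T<\tau^*$ there is $C_T$ such that $\|u_k-\bar u\|_\infty\le C_T\delta$ whenever $\delta$ is small and $\delta\ell_k\le T$. If $k=k(\delta)\ge1$ and $\delta\ell_k\to\tau<\tau^*$ as $\delta\searrow0$, then*

$$
\frac{t_k}{\delta^2}(u_k-\bar u)\overset{*}{\rightharpoonup}g(w(\tau))\,\sigma\quad\text{in }\mathcal M(\Omega)=C_0(\Omega)^*.
$$

*(2) There is $\varepsilon_f>0$ such that, for all $\varepsilon\in(0,\varepsilon_f]$,*

$$
\lim_{\delta\searrow0}\delta\,\ell_{k_\delta(\varepsilon)}=\tau^*\in(0,\infty].
$$

*In particular, $\delta\log k_\delta(\varepsilon)\to\tau^*$ for bounded steps.*

To prepare the proof, we reduce the iteration to a perturbed Euler scheme for (3.1). We define functions on $\bar\Omega$ and numbers by

$$
b_0^\pm:=\delta f^\pm,\qquad b_{k+1}^\pm:=(b_k^\pm\mp s_k\psi_k)_+,
$$

$$
M_0:=\delta\max_\pm\|f^\pm\|_{C^\gamma},\qquad M_{k+1}:=M_k+s_k\|\psi_k\|_{C^\gamma}.
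$$

Then, $\|b_k^\pm\|_{C^\gamma}\le M_k$, and Lemma 2.2 applies to this sequence $M_k$. The quantities $g,N,X,W,\nu$, evaluated at $b_k|_Z$, carry the index $k$.

**Lemma 3.5.** *Under the assumptions of Theorem 3.4, let $k\ge1$ and $M_k\le\varepsilon_0:=\min\{1,D,2/(C_0K)\}$. Then,*

$$
m_k\ge(b_k^\pm-t_k|\bar\varphi|)_+\quad\text{on }\{\pm\bar\varphi>0\}, \tag{3.5}
$$

*and, for $\Theta$ as in Lemma 3.2,*

$$
\Big\|t_k\int_\Omega\Theta\,(u_k-\bar u)\,\mathrm dx-\int_Z\Theta\,g_k\,\mathrm d\sigma\Big\|\le C\|\Theta\|_{C^\gamma}M_k^{2+\gamma}. \tag{3.6}
$$

*Moreover, there are $\zeta_k\in C(Z)$ with $\|\zeta_k\|_\infty\le CM_k^{2+\gamma}$ and a constant $C_2$ such that*

$$
b_{k+1}^\pm=\big(b_k^\pm\mp h_k(Bg_k+\zeta_k)\big)_+\quad\text{on }Z, \tag{3.7}
$$

$$
M_{k+1}-M_k\le C_2h_k\big(\nu_k^2+M_k^{2+\gamma}\big). \tag{3.8}
$$

*Proof.* We consider a point with $r:=\bar\varphi(x)>0$; the other side is symmetric. Since $M_k\le D$, the bound $\beta-\alpha$ in (2.3) has no effect up to the index $k$. We set

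$$
\Sigma_0:=\delta f^+(x)-\sum_{i=0}^{k-1}s_i\psi_i(x),\qquad \Sigma_j:=-\sum_{i=j}^{k-1}s_i\psi_i(x)\quad(1\le j\le k).
$$

Solving the two recursions gives

$$
b_k^+(x)=\max_{0\le j\le k}\Sigma_j,\qquad m_k(x)=\max_{0\le j\le k}\big(\Sigma_j-(t_k-t_j)r\big).
$$

This proves (3.5).

If $t_kr>M_k$, both sides of (3.5) vanish by (2.5). Let $t_kr\le M_k$. For indices with $t_j\le M_k^{1/2}t_k$, we have

$$
\Sigma_j-(t_k-t_j)r\le b_k^+(x)-t_kr+M_k^{3/2}.
$$

For the other indices, (2.5) yields $\Sigma_j\le CM_k^2(t_k-t_j)/t_j\le CM_k^{3/2}$. Hence, the two sides of (3.5) differ by at most $CM_k^{3/2}$, and only on a set of measure at most $KM_k/t_k$. Together with Lemma 3.2 and $t_k\ge s_0$, this gives (3.6).

Now we take $\Theta=G$ in (3.6) and apply the map $z\mapsto S(F_{\bar u}z)$. By (2.5), we have $t_k\|m_k\|_1^{3/2}\le CM_k^3$. Thus, Lemma 3.1 gives

$$
\|t_k\psi_k-H(g_k\sigma)\|_{C^\gamma}\le CM_k^{2+\gamma}.
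$$

Since $s_k=h_kt_k$, this implies (3.7) and (3.8). ∎

*Proof of Theorem 3.4.* (1) Put $\tau_k:=\delta\ell_k$, so that $\tau_1=0$ and $\tau_{k+1}-\tau_k\le\Lambda\delta$. Let $d_k:=\|b_k/\delta-w(\tau_k)\|_{C(Z)}$. We claim that, for small $\delta$,

$$
M_k\le C_T\delta,\qquad d_k\le C_T'\delta^\gamma\qquad\text{whenever }k\ge1,\ \tau_k\le T. \tag{3.9}
$$

Lemma 3.1 and (3.4) give $M_1\le C\delta$ and $d_1\le C\delta^{1/2}$. Suppose that $M_j\le C_T\delta$ and $d_j\le1$ for $1\le j<k$, and let $\bar w:=1+\max_{[0,T]}\|w\|_\infty$. Summing (3.8) yields

$$
M_k\le C\delta\,\big(1+T\bar w^2+TC_T^{2+\gamma}\delta^\gamma\big).
$$

This is at most $C_T\delta$ if $C_T$ is chosen large and then $\delta$ small.

Next, let $Y^\pm$ be the piecewise linear path that starts at $b_1^\pm/\delta$ and has the slope $\mp(Bg(b_j/\delta)+\zeta_j/\delta^2)$ on $[\tau_j,\tau_{j+1}]$. By (3.7), we have $b_k^\pm/\delta=(\mathcal RY^\pm)(\tau_k)$. We compare this with (3.1). Since $\mathcal R$ and $w$ are Lipschitz continuous and $\|\zeta_j\|_\infty/\delta^2\le C\delta^\gamma$, we get

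$$
d_k\le C\delta^\gamma+C\sum_{j=1}^{k-1}(\tau_{j+1}-\tau_j)\,d_j,
$$

where $C$ now depends on $T$. The discrete Gronwall lemma gives $d_k\le C_T'\delta^\gamma\le1$, which completes the induction.

The $L^\infty$-bound follows from (2.5) and (3.9). By the same estimates, $t_k\delta^{-2}(u_k-\bar u)$ is bounded in $L^1(\Omega)$. Its weak-star limit is identified by (3.6) with $\Theta\in C_c^\infty(\Omega)$.

(2) Part (1) shows $\liminf\delta\ell_{k_\delta(\varepsilon)}\ge\tau^*$ for every $\varepsilon>0$. It remains to treat $\tau^*<\infty$. We have to follow the iteration from amplitudes of order $\delta$ up to amplitudes of order one. For this, we transfer the proof of Proposition 3.3 to the scheme (3.7).

*Step 1: Discrete identities.* Let $k\ge1$ and $M_k\le\varepsilon_0$. For $b\ge0$ and $\xi\in\mathbb R$, we have

$$
\tfrac12(b-\xi)_+^2=\tfrac12b^2-b\xi+O(\xi^2),\qquad \tfrac16(b-\xi)_+^3=\tfrac16b^3-\tfrac12b^2\xi+O\big(\xi^2(b+|\xi|)\big).
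$$

We apply this to (3.7), where $|\xi|\le Ch_kM_k^2$ and $h_k\le\Lambda$. We obtain

$$
g_{k+1}=g_k-h_k(b_k^++b_k^-)Bg_k+O(h_kM_k^{3+\gamma}),
$$

and consequently

$$
N_{k+1}=N_k+h_kX_k+O(h_kM_k^{4+\gamma}),\qquad X_{k+1}=X_k+2h_kW_k+O(h_kM_k^{5+\gamma}). \tag{3.10}
$$

*Step 2: The negative curvature persists.* The ratio $R:=X/\nu^4$ is bounded and invariant under scaling. By Proposition 3.3, we can fix $\tau_0<\tau^*$ with $R_*:=R(w(\tau_0))/3>0$. Let $k_0$ be the last index with $\delta\ell_{k_0}\le\tau_0$. By (3.9), there is a constant $C_3\ge12C_2/R_*$ such that, for small $\delta$,

$$
R_{k_0}\ge2R_*,\qquad M_{k_0}\le C_3\nu_{k_0}.
$$

Let $\varepsilon'\le\varepsilon_0/(2C_3)$ be a small number, independent of $\delta$, and let $k_1\le\infty$ be the first index $k\ge k_0$ with $\nu_k\ge\varepsilon'$. We prove by induction that

$$
R_k\ge R_*,\qquad M_k\le C_3\nu_k\qquad\text{for }k_0\le k\le k_1. \tag{3.11}
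$$

Suppose that (3.11) holds up to some $k<k_1$. From (3.10) and (3.2), we get

$$
N_{k+1}=N_k\big(1+h_kR_k\nu_k+O(h_k\nu_k^{1+\gamma})\big),\qquad X_{k+1}\ge X_k\big(1+\tfrac43h_kR_k\nu_k\big)-Ch_k\nu_k^{5+\gamma}.
$$

For small $\varepsilon'$, the first relation gives

$$
\tfrac16R_*h_k\nu_k^2\le\nu_{k+1}-\nu_k\le\nu_k. \tag{3.12}
$$

Then, (3.8) implies $M_{k+1}-M_k\le2C_2h_k\nu_k^2\le C_3(\nu_{k+1}-\nu_k)$. This proves the second inequality in (3.11) at $k+1$.

In the quotient $R_{k+1}=X_{k+1}/N_{k+1}^{4/3}$, the terms $\frac43h_kR_k\nu_k$ cancel. Using (3.12) and the concavity of $\nu\mapsto\nu^\gamma$, we find

$$
R_{k+1}\ge R_k-Ch_k\nu_k^{1+\gamma}\ge R_k-C'(\nu_{k+1}^\gamma-\nu_k^\gamma).
$$

Summation gives $R_{k+1}\ge2R_*-C'(2\varepsilon')^\gamma\ge R_*$ for small $\varepsilon'$. This proves (3.11).

*Step 3: The remaining time.* By (3.12), we have $\nu_k^{-1}-\nu_{k+1}^{-1}\ge R_*h_k/12$ for $k_0\le k<k_1$. Since $\ell_k\to\infty$, the index $k_1$ is finite, and $\ell_{k_1}-\ell_k\le12/(R_*\nu_k)$ for these $k$.

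Take $T\in(\tau_0,\tau^*)$, and let $k$ be the last index with $\delta\ell_k\le T$. By (3.9), $k<k_1$ for small $\delta$, and

$$
T\le\liminf_{\delta\searrow0}\delta\ell_{k_1}\le\limsup_{\delta\searrow0}\delta\ell_{k_1}\le T+\frac{12}{R_*\,\nu(w(T))}.
$$

We let $T\nearrow\tau^*$ and use Proposition 3.3. Together with (3.11) and (3.12), this gives

$$
\delta\ell_{k_1}\to\tau^*,\qquad \nu_{k_1}\ge\varepsilon',\qquad M_{k_1}\le\varepsilon_0. \tag{3.13}
$$

Hence, one of the functions $b_{k_1}^\pm$ is at least $2\varepsilon_f:=(3/\sigma(Z))^{1/3}\varepsilon'$ at some point of $Z$. Since $\bar\varphi$ changes sign there, (3.5) yields $\|m_{k_1}\|_\infty\ge2\varepsilon_f$. Thus, $k_\delta(\varepsilon)\le k_1$ for $\varepsilon\le\varepsilon_f$, and (2) follows. ∎

The sign of $J''(\bar u)$ on the critical cone now has a dynamical meaning.

**Corollary 3.6.** *Assume (A1)–(A4), and let the steps be bounded, with $s_0$ fixed. The following statements are equivalent.*

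*(1) There is $\mu\in\mathcal T_{\bar u}$ with $J''(\bar u)\mu^2<0$.*

*(2) There are a profile $f$ and $\varepsilon,C>0$ such that $k_\delta(\varepsilon)\le\exp(C/\delta)$ for all small $\delta$.*

*In particular, (1) implies that the fixed point $\bar u$ of (1.3) is not Lyapunov stable in $L^\infty(\Omega)$.*

*Proof.* If (1) fails, then $X\le0$ everywhere, and Proposition 3.3 gives $\tau^*=\infty$ for every profile. By Theorem 3.4(1), statement (2) fails.

Let (1) hold. Since $\operatorname{supp}\sigma=Z$ and the kernel $H$ is continuous, there is $g\in C(Z)$ with $J''(\bar u)(g\sigma)^2<0$. We choose Lipschitz functions $f^\pm\ge0$ whose traces on $Z$ are uniformly close to $(2(\pm g)_+)^{1/2}$. Multiplying them by a cutoff function which equals one on $Z$ and has a thin support, we make $\|Hv_f\|_\infty$ as small as we like. Then, $X(w(0))>0$ by (3.4). Hence, $\tau^*<\infty$, and Theorem 3.4(2) applies. ∎

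## 4. Escape from saddle points of concave problems

Leaving an $L^\infty$-ball need not prevent convergence to $\bar u$ in $L^1(\Omega)$. In this section, we show that the escape is permanent under the following assumption.

**(A5)** We have $F_u\le0$ a.e. for all $u\in\mathcal U_{\rm ad}$. The largest eigenvalue $\lambda$ of $-B$ in $L^2(\sigma)$ satisfies $\lambda D>1$.

The first part holds, for instance, if $a$ is affine and $L$ is concave in $y$. The second part means that the no-gap condition of [3, Theorem 6.12] is strictly violated. This is what we call a strict saddle point. A profile is *one-sided* if $v_f\neq0$ and one of the functions $f^\pm$ vanishes identically.

**Theorem 4.1.** *Assume (A1)–(A5), and let the steps be bounded, with $s_0$ fixed. Then, $\bar u$ is not a local minimum in $L^1(\Omega)$. Moreover, there is $\varrho>0$ such that every one-sided profile has a finite lifespan $\tau^*$ and, for $T_1<\tau^*<T_2$ and all small $\delta$,*

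$$
\|u_k-\bar u\|_\infty\le C\delta\quad\text{if }k\le\exp(T_1/\delta),\qquad \|u_k-\bar u\|_1\ge\varrho\quad\text{if }k\ge\exp(T_2/\delta).
$$

*Here, $C$ may depend on $f$ and $T_1$.*

*Proof.* By symmetry, we may assume $f^-=0$.

*Step 1: Monotonicity.* By (2.1), (A5), and the maximum principle, $J''(u)(v_1,v_2)\le0$ for $v_1,v_2\ge0$. Hence,

$$
u\ge u'\quad\Longrightarrow\quad\varphi_u\le\varphi_{u'}\qquad(u,u'\in\mathcal U_{\rm ad}), \tag{4.1}
$$

and each step of (1.3) preserves the order. In particular, $u_k\ge\bar u$, $\psi_k\le0$, and $b_k^-=0$ for all $k$.

Since $\lambda>0$, we have $F_{\bar u}\ne0$. The strong maximum principle gives $G(x)>0$ a.e. for each $x\in\Omega$. Thus, $H<0$ on $\Omega\times\Omega$. By (3.4), we get $w^+(0)>0$, $w^-(0)=0$, and $X(w(0))>0$. Therefore, $\tau^*<\infty$. The first estimate of the theorem follows from Theorem 3.4(1) and (2.4).

*Step 2: Saturated strips grow.* Taking the modulus of a maximizer of the Rayleigh quotient, we obtain an eigenfunction $e\ge0$ of $-B$ for $\lambda$. We extend it to $\bar\Omega$ by $e:=-H(e\sigma)/\lambda$. It is then continuous and positive in $\Omega$. Fix an open set $O$ with $Z\subset O\Subset\Omega$, and put

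$$
E_\eta:=\{x\in O:0<\bar\varphi(x)<\eta\,e(x)\},\qquad v_\eta:=D\chi_{E_\eta}.
$$

In the charts of Lemma 3.2, we see that, as $\eta\searrow0$,

$$
\eta^{-1}v_\eta\overset{*}{\rightharpoonup}De\sigma,\qquad \eta^{-2}\int_\Omega\bar\varphi\,v_\eta\,\mathrm dx\to\frac D2\int_Ze^2\,\mathrm d\sigma.
$$

Consequently, $\eta^{-1}Hv_\eta\to-\lambda De$ uniformly. With Lemma 3.1, we obtain

$$
J(\bar u+v_\eta)-J(\bar u)=\frac{D\eta^2}2(1-\lambda D)\int_Ze^2\,\mathrm d\sigma+o(\eta^2).
$$

So $\bar u$ is not a local minimum in $L^1(\Omega)$.

Fix $q>1$ with $q^2<\lambda D$. By Lemma 3.1 and (4.1), there is $\eta_0>0$ such that, for $\eta\le\eta_0$ and $u\in\mathcal U_{\rm ad}$,

$$
u\ge\bar u+v_\eta\quad\Longrightarrow\quad\varphi_u\le\bar\varphi-q^2\eta e\le-(q^2-q)\eta e\quad\text{on }E_{q\eta}. \tag{4.2}
$$

Suppose that $u_k=\beta$ on $E_\eta$ for some $k$ and some $\eta\le\eta_0$. By (4.2), this remains true for all later iterates, and $C/\eta$ further steps suffice to reach the value $\beta$ on $E_{q\eta}$. We repeat the argument and sum a geometric series. After at most $C'/\eta$ steps, all iterates equal $\beta$ on $E_{\eta_0}$. We set $\varrho:=D|E_{\eta_0}|$.

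*Step 3: A first strip is saturated.* Let $k_1$ be as in (3.13), and put $b:=b_{k_1}^+$. Then,

$$
\|b\|_{C^\gamma}\le\varepsilon_0,\qquad \int_Zb^2\,\mathrm d\sigma\ge\int_Zb^3\,\mathrm d\sigma\ge6(\varepsilon')^3.
$$

From (3.5), (2.3), and $\psi_k\le0$, we get $m_k\ge(b-t_k\bar\varphi)_+$ on $\{\bar\varphi>0\}$ for all $k\ge k_1$. We now use (4.1), Lemma 3.1, and Lemma 3.2 with $\Theta=G$. Since $t_{k_1}\to\infty$ and $H<0$ on the compact set $\bar O\times Z$, there is $c>0$ such that, for small $\delta$,

$$
\psi_k\le-c/t_k\quad\text{on }O\qquad\forall k\ge k_1.
$$

Let $k_2$ be the first index with $\ell_{k_2}-\ell_{k_1}\ge2D/c$, and set $\eta:=c/(2t_{k_2}\|e\|_\infty)$. For $k_1\le k<k_2$, we have $\varphi_{u_k}\le-c/(2t_k)$ on $E_\eta$. On this set, the $k$th step thus raises the control by at least $ch_k/2$ until it reaches $\beta$. Hence, $u_{k_2}=\beta$ on $E_\eta$.

By (2.4), we have $k_2\le Ck_1$ and $1/\eta\le Ck_1$. Moreover, $\eta\le\eta_0$ for small $\delta$. Step 2 now shows that $\|u_k-\bar u\|_1\ge\varrho$ for all $k\ge C''k_1$. Since $\delta\log k_1\to\tau^*$, the proof is complete. ∎

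By comparison, we obtain a sharp result for all starting points in the $\delta$-ball, with no regularity required of them.

**Corollary 4.2.** *Under the assumptions of Theorem 4.1, let $\tau_{\min}$ be the smaller of the lifespans of the constant profiles $(1,0)$ and $(0,1)$. Let $T_1<\tau_{\min}<T_2$, and let $\delta$ be small. Then, every $u_0\in\mathcal U_{\rm ad}$ with $\|u_0-\bar u\|_\infty\le\delta$ satisfies $\|u_k-\bar u\|_\infty\le C\delta$ for $k\le\exp(T_1/\delta)$. For at least one such $u_0$, we have $\|u_k-\bar u\|_1\ge\varrho$ for all $k\ge\exp(T_2/\delta)$.*

*Proof.* We have $\bar u+\delta v_{(0,1)}\le u_0\le\bar u+\delta v_{(1,0)}$. We run the three iterations with the same steps. They remain ordered by (4.1), and Theorem 4.1 applies to the outer two. ∎

*Remark 4.3.* The long delay is a property of the method. In the setting of Theorem 4.1 with $f^-=0$, consider the fixed-point iteration which sets $u_{k+1}=\beta$ where $\varphi_{u_k}<0$ and $u_{k+1}=\alpha$ elsewhere. By Lemma 3.1, its first step saturates a strip $E_{c\delta}$. By (4.2), each further step widens the strip by the factor $q$. Thus, it reaches the $L^1$-distance $\varrho$ after $O(\log(1/\delta))$ steps.

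We close this section with a problem in which the constants can be computed.

*Example.* Let $\Omega$ be the unit ball in $\mathbb R^3$, $A=-\Delta$, $a=0$, $\alpha=-1$, and $\beta=1$. We set

$$
\bar\varphi(x):=\tfrac43\big(\tfrac14-|x|^2\big)\big(1-|x|^2\big),\qquad \bar u:=-\operatorname{sign}\bar\varphi,\qquad L(x,y):=-24y^2+\big(48\bar y(x)-\Delta\bar\varphi(x)\big)y.
$$

Then, $\bar\varphi$ is the adjoint state of $\bar u$, and $F_u=-48$. The set $Z$ is the sphere of radius $1/2$, and $\sigma$ is its surface measure. We have $z_\sigma=\frac14\big(1/\max\{|x|,\frac12\}-1\big)$. Radial integration gives, on $Z$,

$$
H\sigma=-1,\qquad H\chi_{\{|x|<1/2\}}=-\tfrac15,\qquad H\chi_{\{|x|>1/2\}}=-\tfrac{17}{40}.
$$

The constant function is a positive eigenfunction of $-B$. Hence, $\lambda=1$ and $\lambda D=2$, and (A1)–(A5) hold.

Take $s_k=1$. For the profiles $(1,0)$ and $(0,1)$, equation (3.1) reduces to $w'=w^2/2$ with $w(0)=6/5$ and $w(0)=57/40$, respectively. The lifespans are $5/3$ and $80/57$. Therefore, the fastest escape from the $\delta$-ball around this saddle point takes

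$$
\exp\Big(\frac{80/57+o(1)}{\delta}\Big)
$$

iterations.

If the numbers $24$ and $48$ are multiplied by a sufficiently small positive factor, then $\bar u$ becomes a local minimum with quadratic growth in $L^1(\Omega)$ by [2, Corollary 2.15]. By Corollary 3.6, it is still unstable in $L^\infty(\Omega)$.

## 5. Conclusions and outlook

The $L^\infty$-minimality found in [2] has an algorithmic counterpart. Under the structural assumption, it holds the gradient projection method with bounded steps for a time that is exponential in the inverse amplitude of the perturbation. For regular data and switching sets, the exponent is the lifespan of (3.1). This equation is driven by the second derivative on the critical cone of measures, and it blows up for some profile exactly when that derivative has a negative direction.

Two questions are left open. We proved the permanent escape in $L^1(\Omega)$ only under (A5) and for one-sided profiles. For other regular saddle points, our results give the exit from an $L^\infty$-ball. Moreover, if $J''(\bar u)\ge0$ on $\mathcal T_{\bar u}$, we proved that the exit time exceeds $\exp(C/\delta)$ for each profile, every $C$, and small $\delta$. We do not know whether $\bar u$ is then Lyapunov stable in $L^\infty(\Omega)$.

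## References

[1] D. P. Bertsekas, *Nonlinear Programming*, 2nd ed., Athena Scientific, Belmont, MA, 1999.

[2] E. Casas, D. Wachsmuth, and G. Wachsmuth, *Sufficient second-order conditions for bang-bang control problems*, SIAM J. Control Optim., 55 (2017), pp. 3066–3090.

[3] C. Christof and G. Wachsmuth, *No-gap second-order conditions via a directional curvature functional*, SIAM J. Optim., 28 (2018), pp. 2097–2130.

[4] S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos, and A. Singh, *Gradient descent can take exponential time to escape saddle points*, in Advances in Neural Information Processing Systems 30, 2017.

[5] J. C. Dunn, *Global and asymptotic convergence rate estimates for a class of projected gradient processes*, SIAM J. Control Optim., 19 (1981), pp. 368–400.

[6] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, Springer, Berlin, 2001.

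[7] L. Hörmander, *The lifespan of classical solutions of non-linear hyperbolic equations*, in Pseudo-Differential Operators, Lecture Notes in Math. 1256, Springer, Berlin, 1987, pp. 214–280.

[8] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, *First-order methods almost always avoid strict saddle points*, Math. Program., 176 (2019), pp. 311–337.

[9] H. A. Levine, *Some nonexistence and instability theorems for solutions of formally parabolic equations of the form $Pu_t=-Au+\mathcal F(u)$*, Arch. Rational Mech. Anal., 51 (1973), pp. 371–386.

[10] D. V. Lindley, *The theory of queues with a single server*, Proc. Cambridge Philos. Soc., 48 (1952), pp. 277–289.

[11] M. Nouiehed, J. D. Lee, and M. Razaviyayn, *Convergence to second-order stationarity for constrained non-convex optimization*, preprint, arXiv:1810.02024, 2018.

[12] J. Preininger and P. T. Vuong, *On the convergence of the gradient projection method for convex optimal control problems with bang-bang solutions*, Comput. Optim. Appl., 70 (2018), pp. 221–238.

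[13] A. V. Skorokhod, *Stochastic equations for diffusion processes in a bounded region*, Theory Probab. Appl., 6 (1961), pp. 264–274.

[14] T. Tian and J. C. Dunn, *On the gradient projection method for optimal control problems with nonnegative $L^2$ inputs*, SIAM J. Control Optim., 32 (1994), pp. 517–537.

[15] D. Wachsmuth and G. Wachsmuth, *Continuous differentiability of the signum function and Newton's method for bang-bang control*, preprint, arXiv:2509.24829, 2025.
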